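\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\br}{\boldsymbol{r}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Evacuation Times and Capacity of Broadcast Erasure Channels without Heavy Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the memoryless broadcast erasure channel with ACK/NACK feedback. Its capacity and stability regions are both described by the growth rate of the minimal evacuation time. We evaluate this rate, in the limit of long packets, for any number of users and all rate vectors, whenever the family of user sets that can be erased in a slot contains no \emph{heavy cycle}. The probabilities of these sets are arbitrary. The condition covers all three-user channels, channels with at most two losses per slot, contiguous outages on a line, and single link failures in a tree. Under it, the region equals the permutation outer bound, is attained by linear codes, and can be evaluated in polynomially many operations. For families closed under taking subsets, the condition is also necessary for the bound to be tight under every law on the family, even when nonlinear codes are allowed.
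\end{abstract}

\section{Introduction}

This paper concerns a transmitter that sends independent packet streams to $n$ users over a broadcast erasure channel, and learns after each slot who received the packet. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} proved that the capacity region and the stability region of this system are both given by $\hat{T}(\br)\leq1$, where $\hat{T}$ is the growth rate of the minimal time needed to evacuate a backlog. Their theorem leaves the value of $\hat{T}$ undetermined. We show that, for long packets, $\hat{T}$ is given by an explicit formula under a combinatorial condition on \emph{which} sets of users can be erased in a slot. No assumption is made on the number of users, on the rates, or on the probabilities of these sets. For two classes of families, one being the families closed under taking subsets, we show that the condition is necessary and sufficient for the formula to hold under every choice of probabilities. The condition excludes independent erasures at four or more users, for which we obtain only an approximation.

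The two-user capacity region was found by Georgiadis and Tassiulas \cite{GT}. Wang \cite{Wang} and Gatzianas, Georgiadis and Tassiulas \cite{GGT} derived an outer bound with one inequality for each permutation of the users. They proved it tight for three users, for symmetric channels, and for independent erasures at rate vectors that satisfy a fairness constraint. Stabilizing policies based on XOR operations were studied in \cite{AGGT}. To our knowledge, for nondegraded channels with four or more users the whole region has been determined only under symmetry. The region we obtain is this permutation bound, and we borrow from \cite{Wang,GGT} the notion of a token and the use of generic coefficients. The difference lies in the handling of tokens. In the scheme of \cite{Wang}, a packet that is mixed with others and then lost may end up being usable as side information by fewer users than have heard it. We show that, in the absence of heavy cycles, a suitable partial sum of the mixture is usable by all of these users.

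This property reduces the problem to index coding \cite{BBJK}. The closest result there is due to Yi, Sun, Jafar and Gesbert \cite{YSJG}, who showed by means of perfect graphs that coloring is optimal when the underlying bipartite graph has no induced cycle of length six or more. We use their argument as the first step of an induction. The induction, which deforms a linear code as demands are added, handles the cycles that our condition permits. Our proof of necessity carries the alignment chain argument of \cite{BKL,MCJ} over to the feedback channel, where side information is produced by the code itself.

\subsection{Preliminaries}

The set of users is $\cN=\{1,\dots,n\}$. For a rate vector $\br\geq\boldsymbol{0}$ and $S\subseteq\cN$ we write $r(S)=\sum_{i\in S}r_{i}$ and $|\br|=r(\cN)$. For a permutation $\pi$ of $\cN$ we put $S_{k}^{\pi}=\{\pi(1),\dots,\pi(k)\}$. A \emph{family} is a collection of subsets of $\cN$, and a \emph{pair} is a set of two users. Logarithms are to base 2.

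\section{System Model and Erasure Families\label{sec:model}}

We use the channel model of \cite[Section VI]{GPLT}. In slot $t$ the transmitter sends a packet of $L$ bits, or leaves the slot empty. All users recognize an empty slot. A packet is erased at the users of a random set $Z_{t}\subseteq\cN$ and reaches the others intact. The sets $Z_{t}$ are i.i.d.\ with law $q$ and are independent of the messages. The transmitter learns all outputs at the end of the slot, whereas a user sees only its own. We put
\[
\epsilon(S)=\Pr(S\subseteq Z_{t}),\qquad p=\min_{i}\left(1-\epsilon(\{i\})\right),
\]
and consider only laws with $p>0$. A family $\cH$ \emph{supports} $q$ if $\Pr(Z_{t}\in\cH)=1$.

The capacity region $\mathcal{C}_{L}$ is the closure of the set of $\br$ for which $\lceil Nr_{i}\rceil$ independent uniform packets can be delivered to each user $i$ in $N$ slots, with error probability vanishing as $N\to\infty$. Let $\hat{T}_{L}$ be the growth rate of the minimal evacuation time. It is proved in \cite{GPLT} that $\hat{T}_{L}$ is positively homogeneous, that $\mathcal{C}_{L}=\{\br\geq\boldsymbol{0}:\hat{T}_{L}(\br)\leq1\}$, and that this set is also the stability region for i.i.d.\ arrivals and error-free decoding. Our proofs use only the resulting identity
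\[
\hat{T}_{L}(\br)=\inf\{T>0:\br/T\in\mathcal{C}_{L}\}.
\]
The \emph{permutation bound} is the region $\Phi(\br)\leq1$, where
\begin{equation}
\Phi(\br)=\max_{\pi}\sum_{k=1}^{n}\frac{r_{\pi(k)}}{1-\epsilon(S_{k}^{\pi})}.\label{eq:phi}
\end{equation}

\begin{defn}
\textbf{\emph{Heavy Cycle.}} A \emph{cycle} in a family $\cH$ consists of distinct users $j_{0},\dots,j_{m}$, $m\geq2$, and sets $F_{0},\dots,F_{m}\in\cH$ such that, with $j_{m+1}=j_{0}$,
\[
F_{k}\cap\{j_{0},\dots,j_{m}\}=\{j_{k},j_{k+1}\},\qquad k=0,\dots,m.
\]
The cycle is \emph{heavy} if it can be labeled so that each of $F_{1},\dots,F_{m-1}$ has at least three users.
\end{defn}

Let $\cH_{y}$ be obtained from $\cH$ by deleting the pairs that do not contain $y$. Then $\cH$ has no heavy cycle if and only if no $\cH_{y}$ has a cycle. The following examples illustrate the condition.

\begin{example}
\emph{Few users or few losses.} A set of a cycle that has three or more users contains a user outside the cycle. Hence there is no heavy cycle if $n\leq3$. For any $n$, there is none if all sets have at most two users.
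\end{example}

\begin{example}
\label{ex:line}\emph{Contiguous outages.} Let the users lie on a line and let $\cH$ consist of all intervals. The leftmost user of a cycle would have two neighbors on the cycle, and the interval joining it to the farther one would contain the nearer one. Hence there is no cycle.
\end{example}

\begin{example}
\emph{Link failures in a tree.} Let packets travel down a distribution tree in which at most one link fails per slot. Two erased sets are then nested or disjoint. Consecutive sets of a cycle are neither, so there is no cycle.
\end{example}

\begin{example}
\emph{A mixed family.} Place the users on a rectangular grid. Let $\cH$ consist of all intervals within a row and all pairs within a column. A heavy cycle cannot stay in one row, by Example \ref{ex:line}. It therefore uses at least two column pairs, which must be $F_{0}$ and $F_{m}$. Then $j_{1}$ and $j_{m}$ share both a row and a column, which is impossible.
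\end{example}

\begin{example}
\label{ex:bad}The sets $\{1,2\}$, $\{2,3,4\}$, $\{3,1\}$ form a heavy cycle on the users $1,2,3$.
\end{example}

Our main result is the following.

\begin{thm}
\label{thm:main}Let $q$ be supported by a family without heavy cycles. There are constants $c$ and $L_{0}$, depending only on $q$, such that for all $L\geq L_{0}$ and all $\br\geq\boldsymbol{0}$,
\[
\left|\hat{T}_{L}(\br)-\Phi(\br)\right|\leq c\,\frac{\log L}{L}\,\Phi(\br).
\]
Hence the capacity and stability regions converge to $\{\br\geq\boldsymbol{0}:\Phi(\br)\leq1\}$ as $L\to\infty$. The upper bound on $\hat{T}_{L}$ is obtained with linear codes.
\end{thm}

The lower bound is proved in Section \ref{sec:nec} and the upper bound in Section \ref{sec:suf}.

\section{Properties of Families without Heavy Cycles}

The \emph{incidence graph} of a family joins each user to the sets that contain it. The cycles of the family are exactly the induced cycles of length at least six in this bipartite graph. Let $\bH$ consist of $\cN$ and all intersections of members of $\cH$. Part a) of the next lemma is a standard property of totally balanced matrices; see \cite{AF} for background.

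\begin{lem}
\label{lem:closure}a) Let a bipartite graph have no induced cycle of length at least six. Let $u,u'$ be vertices on the same side, possibly equal. Adding a vertex $w$ whose neighbors are the common neighbors of $u$ and $u'$ creates no such cycle.

b) If $\cH$ has no heavy cycle, then neither has $\bH$.
\end{lem}
\begin{IEEEproof}
a) Deleting $w$ from such a cycle leaves an induced path $x_{0},x_{1},\dots,x_{2m}$, $m\geq2$, whose ends are adjacent to $u$. No vertex of the path is adjacent to both ends, so $u$ is not on the path. Suppose that $u$ is not adjacent to $x_{2}$, and let $k\geq2$ be the least index with $x_{2k}$ adjacent to $u$. Then $u,x_{0},\dots,x_{2k}$ is an induced cycle of length at least six in the original graph. Hence $u$ is adjacent to $x_{2}$, and so is $u'$. It follows that $w$ is adjacent to $x_{2}$, a contradiction.

b) Fix $y$. By a), the intersections of members of $\cH_{y}$ form a family without cycles. A set on a cycle of $(\bH)_{y}$ differs from $\cN$, and either has at least three users or contains $y$. All members of $\cH$ that contain such a set belong to $\cH_{y}$, so the set is one of these intersections. Hence $(\bH)_{y}$ has no cycle.
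\end{IEEEproof}

The next property is used both to construct codes and to process feedback.

\begin{lem}
\label{lem:sep}Let $\cH$ have no heavy cycle, let $E,E'\in\cH$, and let $i\in E\cap E'$. Form the graph $\Gamma(i,E,E')$ on $\cN\setminus(E\cap E')$ by joining two users if they lie in a common set $F\in\cH$ with $|F|\geq3$ and $i\notin F$. No component of this graph meets both $E\setminus E'$ and $E'\setminus E$.
\end{lem}
\begin{IEEEproof}
Otherwise take a shortest path $j_{1},\dots,j_{m}$ from $E\setminus E'$ to $E'\setminus E$. Then $m\geq2$, and the inner users of the path lie outside $E\cup E'$. Let $F_{k}$ be a set joining $j_{k}$ and $j_{k+1}$. By minimality it contains no other user of the path. The users $i,j_{1},\dots,j_{m}$ and the sets $E,F_{1},\dots,F_{m-1},E'$ form a heavy cycle.
\end{IEEEproof}

A \emph{batch} over $\cH$ is a finite set $M$ of items. Each item $a$ has a set $E(a)\in\cH$ and an owner $o(a)\in E(a)$. It stands for a symbol that is wanted by $o(a)$ and is available to the users outside $E(a)$. A subset $B\subseteq M$ is \emph{ordered} if the users can be listed so that, for each $a\in B$, the set $E(a)$ contains every user listed before $o(a)$. Let $\omega(M)$ be the largest size of an ordered subset of $M$. This is the acyclic lower bound of \cite{BBJK} on the length of an index code. The following theorem shows that it is attained.

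\begin{thm}
\label{thm:code}Let $M$ be a batch over a family without heavy cycles. Let $\tau\geq\omega(M)$ be an integer, and let $\FF$ be a field with more than $n\tau+1$ elements. There are vectors $v_{a}\in\FF^{\tau}$ and linear functionals $\ell_{a}$, $a\in M$, such that
\begin{equation}
\ell_{a}(v_{a})=1,\qquad\ell_{a}(v_{b})=0\ \text{ whenever }b\neq a\text{ and }o(a)\in E(b).\label{eq:code}
\end{equation}
\end{thm}

The proof is deferred to the Appendix.

\section{Lower Bounds on Evacuation Time - Necessity\label{sec:nec}}

The results of this section hold for arbitrary codes. For a family $\cD$ put $q(\cD)=\Pr(Z_{t}\in\cD)$.

\begin{lem}
\label{lem:theta}For any law $q$ and any $\br\in\mathcal{C}_{L}$ there is a function $\theta(\cD,S)$ of a family $\cD$ and a set $S\subseteq\cN$ with the following properties.

a) $0\leq\theta\leq1+1/L$, and $\theta$ is nondecreasing in $\cD$.

b) If $i\notin S$ and every set in $\cD$ contains $i$, then
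\[
r_{i}-1/L\leq\left(1-q(\cD)\right)\left(\theta(\cD,S)-\theta(\cD,S\cup\{i\})\right)\leq r_{i}.
\]

c) The function $\cD\mapsto(1-q(\cD))\,\theta(\cD,\emptyset)$ is submodular.
\end{lem}
\begin{IEEEproof}
By compactness we may assume that $\br$ is achievable. Take a code of length $N$ with messages $W_{i}$ and inputs $X_{t}$, and write $W_{S}=(W_{i})_{i\in S}$. Let $Y_{\cD,t}$ equal $X_{t}$ if $Z_{t}\notin\cD$, and a blank otherwise. Put
\[
\theta_{N}(\cD,S)=\frac{1}{NL}\sum_{t=1}^{N}H\left(X_{t}\,\middle|\,W_{S},Y_{\cD}^{t-1},Z^{t-1}\right).
\]
Since $X_{t}$ takes at most $2^{L}+1$ values and conditioning reduces entropy, a) holds for $\theta_{N}$. The input $X_{t}$ is a function of $(W_{\cN},Z^{t-1})$, which is independent of $(Z_{t},\dots,Z_{N})$. The chain rule therefore gives
\begin{equation}
H\left(Y_{\cD}^{N}\,\middle|\,W_{S},Z^{N}\right)=NL\left(1-q(\cD)\right)\theta_{N}(\cD,S).\label{eq:ent}
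\end{equation}
The left side is the conditional joint entropy of the strings $(X_{t}:Z_{t}=E)$, $E\notin\cD$. It is submodular in $\cD$, which gives c).

In the setting of b), the output of user $i$ is determined by $Y_{\cD}^{N}$, $Z^{N}$ and the positions of the empty slots. These positions have entropy at most $N$. By Fano's inequality, $I(W_{i};Y_{\cD}^{N}|W_{S},Z^{N})$ lies between $NLr_{i}-N-o(N)$ and $NLr_{i}+L$. Now apply \eqref{eq:ent}, and let $N\to\infty$ along a subsequence on which $\theta_{N}$ converges.
\end{IEEEproof}

We first recover the bound of \cite{Wang,GGT}, with a correction for empty slots (compare \cite{AGGT}). It gives the lower bound in Theorem \ref{thm:main}.

\begin{lem}
\label{lem:perm}For every law $q$, $\Phi(\br)\leq\left(1+(1+n/p)/L\right)\hat{T}_{L}(\br)$.
\end{lem}
\begin{IEEEproof}
Let $\br\in\mathcal{C}_{L}$, fix $\pi$, and put $S_{k}=S_{k}^{\pi}$ and $\cD_{k}=\{E:E\supseteq S_{k}\}$. By Lemma \ref{lem:theta},
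\[
\theta(\cD_{k-1},S_{k-1})\geq\theta(\cD_{k},S_{k-1})\geq\theta(\cD_{k},S_{k})+\frac{r_{\pi(k)}-1/L}{1-\epsilon(S_{k})}.
\]
Summing over $k$ gives $\Phi(\br)\leq1+1/L+n/(pL)$. The claim follows by homogeneity.
\end{IEEEproof}

Next we show that a heavy cycle can force a strictly larger evacuation time. Call a user \emph{private} to a set of a cycle if it lies in that set and in no other set of the cycle.

\begin{thm}
\label{thm:fail}Let $\cH$ contain the empty set, all singletons, and a cycle in which each of $F_{1},\dots,F_{m-1}$ has a private user. There are a law supported by $\cH$ and a vector $\br$ such that
\[
\liminf_{L\to\infty}\hat{T}_{L}(\br)>\Phi(\br).
\]
\end{thm}
\begin{IEEEproof}
Let $z_{k}$ be private to $F_{k}$, $1\leq k\leq m-1$, and let $\delta>0$ be small. Give probability $\delta^{2}$ to each of $F_{0},\dots,F_{m}$, probability $\delta$ to each of $\{j_{1}\},\dots,\{j_{m}\}$, and the remaining probability to $\emptyset$. Give rate 1 to $j_{0},z_{1},\dots,z_{m-1}$, rate $\delta$ to $j_{1},\dots,j_{m}$, and rate 0 to the other users.

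Consider the amount by which each term of the sum in \eqref{eq:phi} exceeds $r_{\pi(k)}$. For a user of rate $\delta$ it is $\delta^{2}+O(\delta^{3})$ if the user comes first, and $O(\delta^{3})$ otherwise. No set of positive probability contains two users of rate 1, so only the earliest of them contributes. Its contribution is at most $2\delta^{2}+O(\delta^{4})$, and at most $\delta^{2}+O(\delta^{4})$ if a user of rate $\delta$ precedes it. Hence
\begin{equation}
\Phi(\br)\leq|\br|+2\delta^{2}+O(\delta^{3}).\label{eq:phismall}
\end{equation}

Let $T=\liminf_{L}\hat{T}_{L}(\br)$, which is finite by time sharing. Apply Lemma \ref{lem:theta} to $\br/\hat{T}_{L}(\br)$, multiply by $\hat{T}_{L}(\br)$, and pass to a limit along a subsequence. We obtain a function $\theta$ that is nondecreasing in $\cD$, satisfies $0\leq\theta\leq T$ and c), and for which the middle term in b) equals $r_{i}$. In particular $\theta(\emptyset,\{i\})\geq|\br|-r_{i}$. Write $\theta(\cD)=\theta(\cD,\emptyset)$. If all sets of $\cD$ contain a user $i$ of rate 1, then
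\[
\theta(\cD)=\frac{1}{1-q(\cD)}+\theta(\cD,\{i\})\geq|\br|+q(\cD).
\]
Taking $i=z_{k}$ and $i=j_{0}$, we get
\begin{equation}
\theta(\{F_{k}\})\geq|\br|+\delta^{2},\qquad\theta(\{F_{0},\dots,F_{m}\})\geq\theta(\{F_{0},F_{m}\})\geq|\br|+2\delta^{2}.\label{eq:low}
\end{equation}
For $1\leq k\leq m$ let $\cD_{k}=\{F_{k-1},F_{k}\}$ and $\cD_{k}^{+}=\cD_{k}\cup\{\{j_{k}\}\}$. All these sets contain $j_{k}$, so
\begin{equation}
\theta(\cD_{k})\leq\frac{\delta}{1-2\delta^{2}}+\theta(\cD_{k}^{+},\{j_{k}\})\leq\frac{\delta}{1-2\delta^{2}}+T-\frac{\delta}{1-2\delta^{2}-\delta}\leq T-\delta^{2}.\label{eq:up}
\end{equation}
Apply c) to $\{F_{0},\dots,F_{k-1}\}$ and $\cD_{k}$ for $k=2,\dots,m$, add the results, and insert \eqref{eq:low} and \eqref{eq:up}. This gives
\[
\left(1-(m+1)\delta^{2}\right)\left(|\br|+2\delta^{2}\right)+(m-1)(1-\delta^{2})\left(|\br|+\delta^{2}\right)\leq m(1-2\delta^{2})(T-\delta^{2}).
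\]
The coefficient of $|\br|$ on the left is $m(1-2\delta^{2})$. Therefore $T\geq|\br|+(2+1/m)\delta^{2}-O(\delta^{4})$, which exceeds \eqref{eq:phismall} for small $\delta$.
\end{IEEEproof}

\section{Token Based Policy - Sufficiency\label{sec:suf}}

In this section $q$ is supported by a family $\cH$ without heavy cycles. By Lemma \ref{lem:closure}, we may apply Lemma \ref{lem:sep} and Theorem \ref{thm:code} to $\bH$.

Divide the messages into symbols of a finite field $\FF$, and identify each transmitted symbol with a linear form in the message symbols. Let $\Omega_{i}$ be the span of the forms received so far by user $i$. Let $A_{i}$ be the span of $\Omega_{i}$ and the message symbols of user $i$. Both spaces can only grow with time.

For $i\in E\in\bH$, a \emph{token of type} $(i,E)$ is a form that lies in $A_{i}$ and in $A_{j}$ for every $j\notin E$. For each user $i$ the transmitter keeps a list of tokens, each labeled with a type $(i,E)$, such that
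\begin{equation}
\text{the list of user }i\text{, together with }\Omega_{i}\text{, spans }A_{i}.\label{eq:inv}
\end{equation}
Initially the list consists of the message symbols of user $i$, with type $(i,\cN)$. Once its list is empty, a user who knows the coding coefficients can decode.

Suppose a token of type $(i,E)$ is sent alone and is erased at a set $E'$ containing $i$. It then has type $(i,E\cap E')$. We will obtain the same change of type when many tokens share a slot.

\begin{example}
Consider five users on a line and tokens $u_{1},u_{3},u_{5}$ of types $(1,\{1,2\})$, $(3,\{2,3\})$, $(5,\{4,5\})$. Let $X=u_{1}+u_{3}+u_{5}$ be erased at $\{3,4\}$. User 3 needs a new token. The form $u_{3}$ is not available to user 2, and $X$ is not available to user 4. However, $u_{1}+u_{3}=X-u_{5}$ is available to both, and it has type $(3,\{3\})$.
\end{example}

\begin{lem}
\label{lem:slot}Let $M$ be a batch over $\bH$ with vectors in $\FF^{\tau}$ and functionals satisfying \eqref{eq:code}, and let $|\FF|>2^{n}|M|$. Assume \eqref{eq:inv}, and assign to the items $a\in M$ distinct list entries $u_{a}$ of type $(o(a),E(a))$. There is a packet of $\tau$ linear forms such that, for every erased set $E'\in\bH$, the following update can be carried out with \eqref{eq:inv} preserved. If $o(a)\notin E'$, then $u_{a}$ is deleted. Otherwise $u_{a}$ is replaced by a token of type $(o(a),E(a)\cap E')$.
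\end{lem}
\begin{IEEEproof}
Send $X=\sum_{a}\gamma_{o(a)}u_{a}v_{a}$, where $\gamma_{1},\dots,\gamma_{n}\in\FF$ will be chosen below. Fix an item $a$ and put $i=o(a)$, $E=E(a)$ and $\Lambda=\{b:i\notin E(b)\}$. By \eqref{eq:code},
\[
\ell_{a}(X)=\gamma_{i}u_{a}+\sum_{b\in\Lambda}\gamma_{o(b)}\ell_{a}(v_{b})u_{b}.
\]
For each $E'$ we will select a subset $\Lambda'\subseteq\Lambda$ and put
\begin{equation}
u_{a}'=\gamma_{i}u_{a}+\sum_{b\in\Lambda'}\gamma_{o(b)}\ell_{a}(v_{b})u_{b}=\ell_{a}(X)-\sum_{b\in\Lambda\setminus\Lambda'}\gamma_{o(b)}\ell_{a}(v_{b})u_{b}.\label{eq:new}
\end{equation}
The forms $u_{a}$ and $u_{b}$, $b\in\Lambda$, lie in $A_{i}$. Hence $u_{a}'\in A_{i}$.

If $i\notin E'$, take $\Lambda'=\Lambda$. Then $u_{a}'=\ell_{a}(X)$ belongs to $\Omega_{i}$ after the slot.

If $i\in E'$, let $C$ be the union of the components of $\Gamma(i,E,E')$ that meet $E\setminus E'$, the graph being formed with the sets of $\bH$. Let $\Lambda'$ consist of the $b\in\Lambda$ for which $E(b)\setminus\{o(b)\}$ meets $C$. We check that, after the slot, $u_{a}'\in A_{j}$ for every $j\notin E\cap E'$.
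\begin{itemize}
\item Let $j\in C$. By Lemma \ref{lem:sep}, $j\notin E'$, so $j$ has received $X$. For $b\in\Lambda\setminus\Lambda'$ we have $j\notin E(b)\setminus\{o(b)\}$, so $u_{b}\in A_{j}$. The second expression in \eqref{eq:new} gives $u_{a}'\in A_{j}$.
\item Let $j\notin C$. Then $j\notin E$, so $u_{a}\in A_{j}$. Suppose that $j\in E(b)\setminus\{o(b)\}$ for some $b\in\Lambda'$. Then $E(b)$ has at least three users, omits $i$, and joins $j$ to a user of $C$, which is impossible. Hence $u_{b}\in A_{j}$ for all $b\in\Lambda'$. The first expression in \eqref{eq:new} gives $u_{a}'\in A_{j}$.
\end{itemize}
Thus $u_{a}'$ is a token of type $(i,E\cap E')$.

It remains to choose the $\gamma_{i}$, before $E'$ is known. For each $i$ and each $b$ with $i\notin E(b)$, use \eqref{eq:inv} to fix an expression of $u_{b}$ in terms of $\Omega_{i}$ and the list of user $i$. Work modulo $\Omega_{i}$ and the entries of this list that are not assigned to items. The vector $(u_{a}')_{o(a)=i}$ is then obtained from $(u_{a})_{o(a)=i}$ by a matrix $\gamma_{i}I+K_{i,E'}$, where the entries of $K_{i,E'}$ are linear in the $\gamma_{k}$, $k\neq i$. Its determinant is monic in $\gamma_{i}$. The product of these determinants over all $i$ and $E'$ is a nonzero polynomial of degree at most $2^{n}|M|<|\FF|$, so it is nonzero at some point of $\FF^{n}$. At this point, replacing every $u_{a}$ by $u_{a}'$ preserves \eqref{eq:inv}. The new entries that lie in $\Omega_{i}$ can then be deleted.
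\end{IEEEproof}

We now choose the batch. For nonempty $F,E\in\bH$ let $P(F,E)=\Pr(F\cap Z_{t}=E)$. The entries of $P^{k}$ are at most $(1-p)^{k}$, so we may define
\[
g(E)=\sum_{k\geq0}P^{k}(\cN,E),\qquad h(E)=\sum_{F}\sum_{k\geq0}P^{k}(F,E).
\]
These satisfy $g(E)=1_{\{E=\cN\}}+\sum_{F}g(F)P(F,E)$ and $h(E)=1+\sum_{F}h(F)P(F,E)$. Moreover, for nonempty $S$,
\begin{equation}
\sum_{E\supseteq S}g(E)=\sum_{k\geq0}\epsilon(S)^{k}=\frac{1}{1-\epsilon(S)}.\label{eq:green}
\end{equation}
For $\br\neq\boldsymbol{0}$ and large $L$ put
\[
s=\lceil2\log L\rceil,\quad\tau=\lfloor L/s\rfloor,\quad c_{1}=n\sum_{E}\left(2^{n}h(E)+1\right),\quad\kappa=\frac{\tau-c_{1}}{\Phi(\br)},
\]
and let $|\FF|=2^{s}$. For $i\in E\in\bH$, let $M$ contain
\[
x_{i,E}=\left\lceil\kappa r_{i}g(E)+2^{n}h(E)\right\rceil
\]
items with owner $i$ and set $E$. By \eqref{eq:green},
\[
\omega(M)=\max_{\pi}\sum_{k=1}^{n}\sum_{E\supseteq S_{k}^{\pi}}x_{\pi(k),E}\leq\kappa\Phi(\br)+c_{1}=\tau.
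\]
The items of one owner form an ordered set, so $|M|\leq n\tau$. Since $|\FF|\geq L^{2}$, Theorem \ref{thm:code} and Lemma \ref{lem:slot} apply as soon as $L$ exceeds a constant that depends only on $q$. Finally, there are fewer than $2^{n}$ nonempty sets $F$, so the identities for $g$ and $h$ give
\begin{equation}
\kappa r_{i}1_{\{E=\cN\}}+\sum_{F\ni i}x_{i,F}P(F,E)\leq x_{i,E}-1.\label{eq:balance}
\end{equation}

\begin{defn}
\textbf{\emph{Token Based Policy.}} Fix integers $R$ and $N$. User $i$ has $R\lfloor\kappa r_{i}N\rfloor$ message symbols, all of which are initially on its list and inactive.

a) Run $R$ rounds of $N$ slots. At the start of a round, activate $\lfloor\kappa r_{i}N\rfloor$ message symbols of each user $i$. Declare an error if some type $(i,E)$ has more than $Nx_{i,E}$ active entries. Otherwise add zero forms to reach exactly this number, and divide the active entries into $N$ copies of $M$. Process one copy per slot as in Lemma \ref{lem:slot}. The replacement tokens are active in the next round.

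b) In the next $c_{2}N$ slots, where $c_{2}=\lceil2|M|/p\rceil$, send the remaining tokens one at a time, each until its owner receives it.

c) Describe the erased sets of steps a) and b) with $n$ bits per slot. This takes $N'=\lceil n(R+c_{2})N/L\rceil$ packets. Reserve $\lceil2N'/p\rceil$ slots for each user, and in them repeat each of these packets until that user receives it.
\end{defn}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
In view of Lemma \ref{lem:perm}, only the upper bound is needed. Fix $R$ and let $N\to\infty$. By Lemma \ref{lem:slot} and the law of large numbers, the number of replacement tokens of type $(i,E)$ produced in a round, divided by $N$, converges in probability to $\sum_{F\ni i}x_{i,F}P(F,E)$. By \eqref{eq:balance}, the probability of an error in step a) tends to zero. At most $N|M|$ tokens remain after this step. Hence steps b) and c) finish within their allotted slots with probability tending to one.

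All coding coefficients are functions of the erased sets, so after step c) each user knows which forms it has received. Its list is empty, and by \eqref{eq:inv} it can decode. Comparing the number of slots with the number of bits delivered, we obtain
\[
\hat{T}_{L}(\br)\leq\frac{R+c_{2}}{R}\left(1+\frac{2n^{2}}{pL}\right)\frac{L}{\kappa s}.
\]
Let $R\to\infty$, and note that
\[
\frac{L}{\kappa s}\leq\frac{L}{L-s(c_{1}+1)}\,\Phi(\br)=\left(1+O\left(\frac{\log L}{L}\right)\right)\Phi(\br),
\]
with a constant that depends only on $q$.
\end{IEEEproof}

\textbf{Remarks}
\begin{enumerate}
\item The policy needs neither empty slots nor any exchange of feedback among the users.
\item Lemma \ref{lem:slot} applies to every linear index code satisfying \eqref{eq:code}. The processing of feedback is thus separate from the construction of the code.
\end{enumerate}

\section{Application: Capacity and Stability Regions of Classes of Channels}

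\subsection*{At most two losses per slot}

Let $n\geq2$ and $\Pr(|Z_{t}|\leq2)=1$. Write $\epsilon_{i}=\epsilon(\{i\})$ and $\epsilon_{ij}=\epsilon(\{i,j\})$. Only the first two denominators in \eqref{eq:phi} can differ from one. By Theorem \ref{thm:main}, the long-packet capacity and stability regions consist of the $\br\geq\boldsymbol{0}$ with
\[
\frac{r_{i}}{1-\epsilon_{i}}+\frac{r_{j}}{1-\epsilon_{ij}}+\sum_{k\neq i,j}r_{k}\leq1\qquad\text{for all }i\neq j.
\]

\subsection*{Evaluation of the region}

Let $q$ be supported by a family $\cH$ without heavy cycles. For nonempty $S$ let $\bar{S}$ be the smallest member of $\bH$ that contains $S$, so that $\epsilon(\bar{S})=\epsilon(S)$. If $S$ is an initial segment of a permutation, move the users of $\bar{S}\setminus S$ to directly after $S$. This does not decrease their terms in \eqref{eq:phi}, and it leaves the other terms unchanged. Hence $\Phi(\br)=\phi(\emptyset)$, where $\phi(\cN)=0$ and, for the other sets $K\in\bH\cup\{\emptyset\}$,
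\[
\phi(K)=\max_{i\notin K}\left\{\frac{r(K_{i}\setminus K)}{1-\epsilon(K_{i})}+\phi(K_{i})\right\},\qquad K_{i}=\overline{K\cup\{i\}}.
\]
The members of $\bH$ other than pairs form a family without cycles, so they shatter no set of three users. By Sauer's lemma \cite{Sauer} there are at most $1+n+\binom{n}{2}$ of them. Thus $|\bH|\leq n^{2}+1$, and $\Phi(\br)$ is computed with a number of arithmetic and set operations that is polynomial in $n$.

\subsection*{Families on which the permutation bound is exact}

\begin{thm}
\label{thm:iff}Let $\cH$ contain the empty set and all singletons. Assume that either

a) $\cH$ is closed under taking subsets, or

b) any two distinct members of $\cH$ share at most one user.

\noindent Then $\lim_{L\to\infty}\hat{T}_{L}=\Phi$ for every law supported by $\cH$ if and only if $\cH$ has no heavy cycle.
\end{thm}
\begin{IEEEproof}
Sufficiency is Theorem \ref{thm:main}. For necessity, we show that a heavy cycle yields a cycle as in Theorem \ref{thm:fail}.

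a) Replace $F_{0}$ by $\{j_{0},j_{1}\}$ and $F_{m}$ by $\{j_{m},j_{0}\}$. Replace each other $F_{k}$ by a subset $\{j_{k},j_{k+1},z_{k}\}$ of three users. If the $z_{k}$ are distinct, they are private. Otherwise choose $k<l$ with $z_{k}=z_{l}=z$ and $l-k$ minimal. If $l=k+1$, use the cycle with sets $\{j_{k},j_{k+1}\}$, $F_{l}$, $\{z,j_{k}\}$, in which $j_{k+2}$ is private to $F_{l}$. If $l>k+1$, use the cycle with sets $\{z,j_{k+1}\},F_{k+1},\dots,F_{l-1},\{j_{l},z\}$, in which $z_{k+1},\dots,z_{l-1}$ are private.

b) Take a shortest heavy cycle, and suppose that a user $z$ outside it lies in two of its sets. Choose $k<l$ such that $z$ lies in $F_{k}$ and $F_{l}$ but in none of $F_{k+1},\dots,F_{l-1}$. Consecutive sets of the cycle already share a user, so $l-k\geq2$ and $(k,l)\neq(0,m)$. The users $z,j_{k+1},\dots,j_{l}$ and the sets $F_{k},\dots,F_{l}$ then form a shorter heavy cycle, a contradiction. Hence each of $F_{1},\dots,F_{m-1}$ has a private user.
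\end{IEEEproof}

In particular, by Example \ref{ex:bad}, the permutation bound is exact in the long-packet limit for all $n$-user channels with at most $k$ losses per slot if and only if $k\leq2$ or $n\leq3$.

\subsection*{General erasure laws}

Let $q$ be arbitrary, let $\cH$ be any family without heavy cycles, and suppose that $\rho=\Pr(Z_{t}\notin\cH)<p$. In steps a) and b) of the Token Based Policy, treat a slot with $Z_{t}\notin\cH$ as erased at all users. The resulting law is supported by $\cH\cup\{\cN\}$, and each $\epsilon(S)$ grows by at most $\rho$. Hence
\[
\Phi(\br)\leq\liminf_{L\to\infty}\hat{T}_{L}(\br)\leq\limsup_{L\to\infty}\hat{T}_{L}(\br)\leq\frac{\Phi(\br)}{1-\rho/p}.
\]
For independent erasures of probability at most $\delta$, the family of sets with at most two users gives $\rho\leq\binom{n}{3}\delta^{3}$.

We do not determine the exact region for independent erasures. Nor do we settle general families that have heavy cycles but none with the private users required in Theorem \ref{thm:fail}.

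\appendices

\section{Proof of Theorem \ref{thm:code}}

For $S\subseteq\cN$ let
\[
M_{S}=\{a\in M:S\subseteq E(a)\},\qquad J_{S}=\{a\in M_{S}:o(a)\notin S\}.
\]
We drop braces in subscripts, and write $\spn{B}$ for the span of the vectors $v_{a}$, $a\in B$. Functionals as in \eqref{eq:code} exist if and only if
\begin{equation}
\dim\spn{M_{i}}=\dim\spn{J_{i}}+|M_{i}\setminus J_{i}|\qquad\text{for every user }i.\label{eq:rank}
\end{equation}
An assignment of vectors in $\FF^{\tau}$ that satisfies \eqref{eq:rank} is called a \emph{code}. It is \emph{compact} if $\dim\spn{J_{S}}\leq\omega(J_{S})$ whenever $|S|\in\{1,2\}$. We prove that a compact code exists.

We will often use the following fact. If $b\notin B$ and $o(b)\in E(a)$ for all $a\in B$, then
\begin{equation}
\omega(B\cup\{b\})=\omega(B)+1.\label{eq:plus}
\end{equation}
Indeed, for any ordered subset of $B$, the user $o(b)$ can be moved to the front of the list, after which $b$ can be added. In particular,
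\begin{equation}
\omega(M_{S})=\omega(J_{S})+|M_{S}\setminus J_{S}|.\label{eq:MS}
\end{equation}

The first lemma follows the coloring argument of \cite{YSJG}, with auxiliary users added to obtain compactness. It rests on three known results.
\begin{itemize}
\item The square of the line graph of a weakly chordal graph is weakly chordal \cite{CST}.
\item Weakly chordal graphs are perfect \cite{Hayward}.
\item Replacing a vertex of a perfect graph by a clique gives a perfect graph \cite{Lovasz}.
\end{itemize}
Here a graph is weakly chordal if neither it nor its complement has an induced cycle of length at least five. A bipartite graph with no induced cycle of length at least six has this property.

\begin{lem}
\label{lem:base}If $M$ is a batch over a family without cycles and $\omega(M)\leq\tau$, then $M$ has a compact code.
\end{lem}
\begin{IEEEproof}
Say that distinct items $a,b$ \emph{conflict} if $o(a)\in E(b)$ or $o(b)\in E(a)$. We first show that a set $B$ of pairwise conflicting items is ordered. On the owners of its items, draw an arc $i\to k$ if some $a\in B$ has $o(a)=i$ and $k\notin E(a)$. If there is no directed cycle, a topological order followed by the remaining users is the required list. Otherwise take a shortest directed cycle. It has length at least three, since the items conflict. By minimality, the set that gives rise to an arc of this cycle contains all users of the cycle except the head of the arc. Any three users of the cycle, with the three sets that omit them, then form a cycle of the family. This is a contradiction.

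For each $S\subseteq\cN$ with $|S|\in\{1,2\}$, add an auxiliary user $w_{S}$ to all sets that contain $S$. Then add the singletons $\{w_{S}\}$ to the family. By Lemma \ref{lem:closure}a), the new family has no cycle. Add $\tau-\omega(M_{S})$ auxiliary items with owner $w_{S}$ and set $\{w_{S}\}$. They conflict with each other, with the items of $M_{S}$, and with no other item. Conflicts among the original items are unchanged. By the preceding paragraph, every clique of the enlarged conflict graph has at most $\tau$ items.

An item corresponds to an edge of the incidence graph. Two items conflict exactly when their edges meet or are joined by an edge. The conflict graph is therefore obtained from the square of the line graph of the incidence graph by deleting vertices and replacing vertices by cliques. It is perfect, so it has a proper coloring with $\tau$ colors.

Let $v_{a}$ be the unit vector indexed by the color of $a$. This is a code. The items of $M_{S}$ avoid the colors of the items owned by $w_{S}$, so they use at most $\omega(M_{S})$ colors. Each item of $M_{S}\setminus J_{S}$ conflicts with all other items of $M_{S}$. By \eqref{eq:MS}, the items of $J_{S}$ use at most $\omega(J_{S})$ colors.
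\end{IEEEproof}

\begin{lem}
\label{lem:step}Let $M\cup\{a\}$, $a\notin M$, be a batch over a family $\cH$ without heavy cycles, with $|E(a)|=2$ and $\omega(M\cup\{a\})\leq\tau$. Let $|\FF|>n\tau+1$. If $M$ has a compact code, then so does $M\cup\{a\}$.
\end{lem}
\begin{IEEEproof}
Let $o(a)=y$ and $E(a)=\{y,j\}$. The sets $M_{S}$ and $J_{S}$ below refer to $M$. Adding $a$ affects condition \eqref{eq:rank} only for the users $y$ and $j$, and affects compactness only for $S=\{j\}$.

By compactness, \eqref{eq:plus} and \eqref{eq:MS},
\[
\dim\spn{M_{y}}\leq\omega(M_{y})=\omega(M_{y}\cup\{a\})-1<\tau.
\]
Hence there is a vector $e\notin\spn{M_{y}}$. Put $Q=J_{j}\cap M_{y}$. This set consists of $J_{yj}$ and items owned by $y$, so in the same way
\begin{equation}
\dim\spn{Q}\leq\omega(Q)=\omega(Q\cup\{a\})-1\leq\omega(J_{j}\cup\{a\})-1.\label{eq:Q}
\end{equation}
We distinguish two cases.

a) Assume that $\spn{J_{j}}=\spn{Q}$. By \eqref{eq:Q} and \eqref{eq:plus}, $\dim\spn{M_{j}}\leq\omega(M_{j}\cup\{a\})-1<\tau$. Choose $v_{a}$ outside the two proper subspaces $\spn{M_{j}}$ and $\spn{M_{y}}$. Then \eqref{eq:rank} remains true for $j$ and $y$. The dimension of $\spn{J_{j}}$ grows by one, which \eqref{eq:Q} permits.

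b) Assume that $v_{b}\notin\spn{Q}$ for some $b\in J_{j}$. The set $M_{yj}$ consists of $Q$ and items owned by $j$. By \eqref{eq:rank}, the vectors of the latter are independent modulo $\spn{J_{j}}$. Hence $v_{b}\notin\spn{M_{yj}}$, and there is a linear functional $\psi$ that vanishes on $\spn{M_{yj}}$ and has $\psi(v_{b})=1$.

Join two users of $\cN\setminus\{y\}$ if they lie in a common set $F\in\cH$ with $|F|\geq3$ and $y\notin F$. Let $C$ be the component of $j$. Lemma \ref{lem:sep}, with $i=y$ and $E'=\{y,j\}$, shows that
\begin{equation}
\text{every set of }\cH\text{ that contains }y\text{ and meets }C\text{ also contains }j.\label{eq:C}
\end{equation}
For $\lambda\in\FF$ and $d\in M$ define
\[
v_{d}(\lambda)=\begin{cases}
v_{d}+\lambda\psi(v_{d})e & \text{if }E(d)\setminus\{o(d)\}\text{ meets }C,\\
v_{d} & \text{otherwise.}
\end{cases}
\]
No vector of $M_{y}$ moves. Indeed, if $d\in M_{y}$ and $E(d)$ meets $C$, then $d\in M_{yj}$ by \eqref{eq:C}, and $\psi(v_{d})=0$.

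Consider any user $k$. If $k\in C$, all vectors of $J_{k}$ undergo the same linear map $v\mapsto v+\lambda\psi(v)e$. If $k\notin C$, none of them moves. To see this, let $d\in J_{k}$ be such that $E(d)\setminus\{o(d)\}$ meets $C$. Then $E(d)$ has at least three users and is not contained in $C$. By the definition of $C$ it contains $y$, so $d\in M_{y}$. Consequently, for no nonempty $S$ does the deformation increase $\dim\spn{J_{S}}$.

For each $k$, the dimension of $\spn{M_{k}}$ can fall below its value at $\lambda=0$ only at the roots of a nonzero minor, which is a polynomial in $\lambda$ of degree at most $\tau$. For all other $\lambda$, \eqref{eq:rank} therefore still holds at $k$. Also, $v_{b}(\lambda)=v_{b}+\lambda e$ lies in $\spn{M_{y}}$ for at most one $\lambda$. Since $|\FF|>n\tau+1$, we can choose $\lambda$ so that the deformed vectors form a compact code for $M$ and $v_{b}(\lambda)\notin\spn{M_{y}}$.

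Put $v_{a}=v_{b}(\lambda)$. Then \eqref{eq:rank} remains true for $y$. The spaces $\spn{J_{j}}$ and $\spn{M_{j}}$ of the deformed code do not change when $a$ is added, so \eqref{eq:rank} and compactness also hold for $j$.
\end{IEEEproof}

To prove Theorem \ref{thm:code}, observe that the members of the family other than pairs form no cycle. By Lemma \ref{lem:base}, the items with $|E(a)|\neq2$ have a compact code. By Lemma \ref{lem:step}, the remaining items can be added one at a time.

\end{document}
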